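\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Rates of Bulk Convergence for Eigenangle Counts\\ in the Classical Compact Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the number of eigenangles of a Haar distributed matrix in a bulk window of about $2s$ mean spacings with the corresponding number for the sine process. For the special orthogonal groups, their negative cosets and the symplectic groups, the known bound in the $L^1$-Wasserstein distance is of order $s/N$. For an interval around a fixed interior angle, in the natural scaling, we replace it by $\sqrt s/N+s^2/(N^2\sqrt{\log(2+s)})$. We also find the exact asymptotics of the distance as $s\to\infty$, uniformly up to macroscopic windows that stay away from the edges. The first term is a parity effect, and its coefficient is given by Lenard's density matrix of impenetrable bosons. For arbitrary Borel subsets of the window the order $s/N$ cannot be improved on these ensembles. On the full orthogonal group, in the natural scaling, the second term alone bounds the distance for every Borel subset.
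\end{abstract}

\section{Introduction}
In the bulk of the spectrum, the eigenangles of a large Haar distributed matrix from a classical compact group look like the sine process; see \cite{KS,Meckes}. A basic way to quantify this is to count the eigenangles in a window and to compare the law of the count with its limit. This paper determines the size of the error, as a function of both the dimension and the length of the window. Our main concern is the orthogonal and symplectic case.

We write $\mathbb U_N$, $\mathbb O_N$ and $\mathbb{SP}_{2N}$ for the {\bf unitary}, {\bf orthogonal} and compact {\bf symplectic groups}, each with its Haar probability measure. The orthogonal group is the union of the {\bf special orthogonal group} $\mathbb{SO}_N$ and the {\bf negative coset} $\mathbb{SO}_N^-$, which have probability $\frac12$ each and carry the conditioned measures. In $\mathbb U_N$ every eigenangle is called {\bf nontrivial}. In the other cases the spectrum is symmetric under conjugation, and the nontrivial eigenangles are those in $(0,\pi)$.

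A point process on a subset of $\mathbb R$ is {\bf determinantal} with {\bf kernel} $K$ if its correlation functions are $\det(K(x_i,x_j))_{i,j=1}^k$. The {\bf sine process} is the one on $\mathbb R$ with kernel
\[
K_{Sine}(x,y)=\frac{\sin\pi(x-y)}{\pi(x-y)}.
\]
The kernels of the compact groups are described by two parameters.

\begin{proposition}\label{kernel}
{\rm\cite[Proposition 3.9]{Meckes}} Put $S_M(x)=\sin(Mx/2)/\sin(x/2)$. In each ensemble below, the nontrivial eigenangles form a determinantal process with kernel
\[
\frac1{2\pi}\bigl(S_M(x-y)+\eta S_M(x+y)\bigr).
\]
\begin{center}
\begin{tabular}{c|ccccc}
 & $\mathbb U_N$ & $\mathbb{SO}_{2N}$ & $\mathbb{SO}_{2N+1}$ & $\mathbb{SO}^-_{2N+1}$ & $\mathbb{SP}_{2N},\ \mathbb{SO}^-_{2N+2}$\\ \hline
$M$ & $N$ & $2N-1$ & $2N$ & $2N$ & $2N+1$\\
$\eta$ & $0$ & $1$ & $-1$ & $1$ & $-1$
\end{tabular}
\end{center}
\end{proposition}

The two halves of $\mathbb O_{M+1}$ thus have the same parameter $M$ and opposite signs $\eta$. We treat $\mathbb O_{M+1}$ as one more ensemble, although it is a mixture of two determinantal processes.

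For random variables $X,Y$ with values in $\{0,1,2,\dots\}$, the {\bf $L^1$-Wasserstein distance} $W_1$ is the infimum of $\E|X-Y|$ over all couplings. It and the {\bf total variation distance} are given by
\begin{equation}\label{dist}
W_1(X,Y)=\sum_k|\mathbb P(X>k)-\mathbb P(Y>k)|,\qquad d_{TV}(X,Y)=\frac12\sum_k|\mathbb P(X=k)-\mathbb P(Y=k)|.
\end{equation}

The closest earlier work is that of Cai \cite{Cai}, which builds on \cite{MM,CT}. For counts in subsets of $[-s,s]$, with $2s<N$, it bounds $W_1$ by $CN^2s^2/(N^4-16s^4)$ on $\mathbb U_N$ and by $Cs/N$ on the ensembles with $\eta=\pm1$. It conjectures that the orders $N^{-2}$ and $N^{-1}$ are optimal. For $\mathbb U_N$ and a fixed interval, the correction of order $N^{-2}$ to the generating function of the count is known explicitly \cite{BFM,FS}. Uniform asymptotics of multiplicative statistics of the orthogonal ensembles are given in \cite{CGMY}. Oscillating corrections caused by a boundary are also familiar from open chains of free fermions; see \cite{FC,Tierz}.

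We show that the order $s/N$ is right for the worst subset of the window, but that intervals do much better once the eigenangles are scaled by $M$. As in \cite{Cai}, we start from trace norm estimates for the difference of the kernels. We then expand the generating function of the count around that of the sine process, with a remainder that decreases as the variance of the count grows. For an interval, the first order term can be computed exactly. Its coefficients alternate in sign, and the sum of their absolute values is the one-particle density matrix of impenetrable bosons studied by Lenard \cite{Lenard} and by Jimbo, Miwa, M\^ori and Sato \cite{JMMS}. The decay of this density matrix, which we take from Claeys and Krasovsky \cite{CK}, gives the gain of $\sqrt s$.

\section{Statement of the results}
Choose a centre $\theta\in(0,\pi)$, a scale $m>0$ and a half-length $s>0$. Replace each nontrivial eigenangle $\theta_j$ by $m(\theta_j-\theta)/2\pi$. For $\mathbb U_N$ we use rotation invariance to take $\theta=\pi/2$ and $\theta_j\in(\theta-\pi,\theta+\pi]$. For a Borel set $A\subset I:=[-s,s]$, let $\mathcal N(A)$ be the number of scaled points in $A$, and let $\mathcal N_{Sine}(A)$ be the same count for the sine process. We abbreviate the distances between them by $W_1(A)$ and $d_{TV}(A)$. Put
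\[
\alpha=\frac{2\pi s}{m},\qquad \eps=\frac{s}{m\sin\theta},\qquad \tau=s\Bigl(\frac Mm-1\Bigr).
\]
We call $m=M$, that is $\tau=0$, the {\bf natural scaling}. Let $d=\pi$ for $\mathbb U_N$ and $d=\min(\theta,\pi-\theta)$ otherwise. Throughout the paper $\gamma\in(0,1)$ is fixed, and we assume the {\bf bulk restriction}
\begin{equation}\label{bulk}
\alpha\le\gamma d,\qquad |\tau|\le1.
\end{equation}
It implies $\eps\le\frac12$. The constants $c,C$ and those in $O(\cdot)$ and $\asymp$ depend only on $\gamma$, unless stated otherwise. The scaling of \cite{Cai} is $m=N$ for $\mathbb U_N$, and $m=2N$, $\theta=\pi/2$ for the other ensembles. There \eqref{bulk} says $2s/N\le\gamma$, so we do not cover windows with $2s/N\to1$.

Lenard's density matrix at distance $2s$ is
\begin{equation}\label{Ldef}
L(s)=\lim_{n\to\infty}\frac1n\,\E\bigl|\det(U-e^{2\pi is/n})\det(U-e^{-2\pi is/n})\bigr|,\qquad U\text{ Haar in }\mathbb U_{n-1}.
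\end{equation}
As we recall in Section \ref{parity}, the limit exists, $0<L(s)\le1$, and
\begin{equation}\label{Lasym}
L(s)=\frac{G(3/2)^4}{\sqrt{4\pi s}}\bigl(1+O(s^{-1})\bigr)\qquad(s\to\infty),
\end{equation}
where $G$ is the Barnes function. Define
\begin{equation}\label{av}
a=2\eps\,|\sin M\theta|\,L(s),\qquad
v=\frac1{\pi^2}\log\frac{\alpha}{\sin\alpha}+\frac1{2\pi^2}\log\frac{\sin^2\theta}{\sin^2\theta-\sin^2\alpha},
\end{equation}
with two exceptions: $a=0$ for $\mathbb U_N$ and $\mathbb O_{M+1}$, and the second term of $v$ is omitted for $\mathbb U_N$. Under \eqref{bulk} we have $v\asymp\eps^2$.

\begin{theorem}\label{T1}
Assume \eqref{bulk} and $m=M$. For every ensemble and every $s>0$,
\[
|W_1(I)-a|\le\frac{C\eps^2}{\sqrt{\log(2+s)}},\qquad |d_{TV}(I)-a|\le\frac{C\eps^2}{\log(2+s)}.
\]
In particular,
\begin{equation}\label{rate}
W_1(I)\le C\left(\frac{\sqrt s}{M\sin\theta}+\frac{s^2}{(M\sin\theta)^2\sqrt{\log(2+s)}}\right).
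\end{equation}
\end{theorem}

\begin{theorem}\label{T2}
Let $Z$ be a standard normal variable and $\sigma=\pi^{-1}\sqrt{\log s}$. As $s\to\infty$, uniformly over the ensemble and over all $N,m,\theta$ satisfying \eqref{bulk},
\begin{align*}
W_1(I)&=(1+o(1))\,\E\max\Bigl\{a,\ \Bigl|2\tau-\frac{vZ}{2\sigma}\Bigr|\Bigr\},\\
d_{TV}(I)&=(1+o(1))\,\E\max\Bigl\{a,\ \Bigl|\frac{\tau Z}{\sigma}-\frac{v(Z^2-1)}{4\sigma^2}\Bigr|\Bigr\}.
\end{align*}
\end{theorem}

\begin{theorem}\label{T3}
Assume \eqref{bulk}, and let $A$ range over the Borel subsets of $I$.
\begin{enumerate}
\item[\rm(a)] If $\eta=\pm1$ and $s\ge2$, then $W_1(A)=\bigl|\E\mathcal N(A)-|A|\bigr|+O\bigl((\eps+|\tau|)/\sqrt{\log s}\bigr)$. Moreover, with $\Theta$ uniform on $[0,2\pi]$,
\[
\sup_AW_1(A)=2\,\E(|\tau|+\eps\cos\Theta)_+\cdot\Bigl(1+O\Bigl(\eps+\frac1{\sqrt{\log s}}\Bigr)\Bigr).
\]
\item[\rm(b)] For $\mathbb O_{M+1}$ and $\mathbb U_N$, with $m=M$ and any $s>0$,
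\[
W_1(A)\le C\eps^2\sqrt{\frac{|A|}{s\log(2+s)}}.
\]
\end{enumerate}
\end{theorem}

Consider first $\eta=\pm1$ in the natural scaling, with $\theta$ fixed and $|\sin M\theta|$ bounded below. An example is $\mathbb{SO}_{2N}$ or $\mathbb{SP}_{2N}$ at $\theta=\pi/2$. Theorem \ref{T2} shows that both terms of \eqref{rate} are needed. As $s\to\infty$,
\[
W_1(I)\sim\begin{cases}
\dfrac{G(3/2)^4}{\sqrt\pi}\,\dfrac{|\sin M\theta|}{\sin\theta}\,\dfrac{\sqrt s}{M}, & s\ll N^{2/3}(\log N)^{1/3},\\[2.5ex]
v\sqrt{\dfrac{\pi}{2\log s}}, & s\gg N^{2/3}(\log N)^{1/3}.
\end{cases}
\]
Theorem \ref{T2} also describes the transition between the two ranges. For fixed $s$, Theorem \ref{T1} gives the exact term of order $N^{-1}$.

Now take the scaling of \cite{Cai}, still with $\eta=\pm1$, and let $s\to\infty$ and $s/N\to0$. If $M$ is odd, then $|\tau|=\eps=s/2N$, and both $W_1(I)$ and $\sup_AW_1(A)$ are asymptotic to $s/N$. On $I$ this error is due to the mismatch between $m$ and $M$. If $M$ is even, then $\tau=0$ and $\sup_AW_1(A)\sim s/(\pi N)$, whereas $W_1(I)\asymp s^2/(N^2\sqrt{\log s})$ because $\sin M\theta=0$. So the bound $Cs/N$ is optimal when taken over all sets, as conjectured, and \eqref{rate} does not extend to general sets.

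On the full orthogonal group the terms of order $N^{-1}$ cancel for every set. By Theorems \ref{T2} and \ref{T3}(b), in the natural scaling and for $\theta$ fixed, $\sup_AW_1(A)\asymp s^2/(N^2\sqrt{\log s})$ for all sufficiently large $s$, fixed or growing. The unitary group, which our argument includes as the case $\eta=0$, has the same rate.

\section{Proofs of the Results}
\subsection{Decomposition of Operators}
We use one letter for a kernel and for its integral operator on $L^2(A)$, and write $\|\cdot\|_1$ for the trace norm. Put $K=K_{Sine}$ and $\kappa=|A|/2s\le1$. By Proposition \ref{kernel}, the scaled process has kernel $P_\tau+\eta Q_\tau$, where
\[
P_\tau(x,y)=\frac{\sin\bigl(\pi(1+\frac\tau s)(x-y)\bigr)}{m\sin\frac{\pi(x-y)}m},\qquad
Q_\tau(x,y)=\frac{\sin\bigl(\pi(1+\frac\tau s)(x+y)+M\theta\bigr)}{m\sin\bigl(\theta+\frac{\pi(x+y)}m\bigr)}.
\]
By $P_0$ and $Q_0$ we mean these expressions with $\tau$ replaced by $0$, and with $m$ and $M\theta$ unchanged. For $\mathbb U_N$, all terms involving $Q$ are to be ignored. Define
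\[
B(x,y)=\frac1s\sin\bigl(\pi(x+y)+M\theta\bigr),\qquad D=P_\tau+\eta Q_\tau-K,\qquad E=D-\eta\eps B.
\]
The next proposition is proved by the expansion into rank one operators used in \cite{Cai}.

\begin{proposition}\label{decomp}
On $L^2(A)$, the trace norms of
\[
P_\tau-P_0,\qquad P_0-K,\qquad B,\qquad Q_\tau-Q_0,\qquad Q_0-\eps B
\]
are at most $C\kappa$ times $|\tau|$, $\eps^2$, $1$, $\eps|\tau|$ and $\eps^2$, respectively. Consequently,
\begin{equation}\label{DE}
\|D\|_1\le C\kappa(\eps+|\tau|),\qquad \|E\|_1\le C\kappa(\eps^2+|\tau|).
\end{equation}
\end{proposition}
\begin{proof}
Let $u$ be $x-y$ or $x+y$, and let $\psi$ be holomorphic and bounded by $b$ on $|t|\le2/\sqrt\gamma$. Its $k$th Taylor coefficient is at most $b(\sqrt\gamma/2)^k$. By the binomial formula, $e^{\pm i\pi u}(u/s)^k$ is a sum of $2^k$ rank one kernels, each of trace norm at most $|A|$. Hence the kernel $s^{-1}e^{\pm i\pi u}\psi(u/s)$ has trace norm at most $2\kappa b/(1-\sqrt\gamma)$.

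Write the sines in the numerators as exponentials. Each of the five kernels becomes a combination of two kernels of this form, with coefficients of modulus $\frac12$. With $\chi(t)=\sin\theta/\sin(\theta+\alpha t/2)$, the functions $\psi$ are, in order,
\[
\frac{\alpha(e^{\pm i\pi\tau t}-1)}{2\pi\sin(\alpha t/2)},\qquad
\frac\alpha{2\pi}\Bigl(\frac1{\sin(\alpha t/2)}-\frac2{\alpha t}\Bigr),\qquad 1,\qquad
\eps(e^{\pm i\pi\tau t}-1)\chi(t),\qquad \eps(\chi(t)-1).
\]
On the disc, $|\alpha t/2|\le\sqrt\gamma\,d\le\sqrt\gamma\,\pi$. So the first two functions are $O(|\tau|)$ and $O(\alpha^2)$, and $\alpha=2\pi\eps\sin\theta$. If $\eta\ne0$, then also
\[
|\sin(\theta+\alpha t/2)|\ge\sin(\theta+\operatorname{Re}\alpha t/2)\ge\tfrac2\pi(1-\sqrt\gamma)d\ge c\sin\theta.
\]
Therefore $\chi=O(1)$ and $\chi-1=O(\alpha/\sin\theta)=O(\eps)$.
\end{proof}

By Cauchy's estimate, the derivatives of these five functions satisfy the same bounds on $[-2,2]$. We combine this with integration by parts in the following form. If $|f|\le b$ and $|f'|\le b/s$ on an interval of length at most $4s$, then over that interval
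\begin{equation}\label{ibp}
\int e^{i\omega u}f(u)\,du=O(b)\qquad\text{for real }|\omega|\ge\pi.
\end{equation}

\begin{lemma}\label{traces}
Let $A=I$ and $s\ge2$, and put $\tilde q=\frac12(\tr D)^2-\frac12\tr D^2-\tr KE$. Then
\[
\tr E=2\tau+O\Bigl(\frac{|\tau|+\eps^2}s\Bigr),\qquad \tilde q=-\frac v2+O\Bigl(|\tau|+\frac{\eps^2\log s}s\Bigr).
\]
\end{lemma}
\begin{proof}
We have $\tr(P_\tau-K)=2\tau$, and \eqref{ibp} gives $\tr(Q_\tau-\eps B)=O((|\tau|+\eps^2)/s)$. This proves the first claim.

Replacing $P_\tau,Q_\tau$ by $P_0,Q_0$ changes $D$ and $E$ by $O(|\tau|)$ in trace norm. Since $0\le K\le1$, it changes $\tilde q$ by $O(|\tau|)$. After this replacement $\tr D=\eta\tr Q_0=O(\eps/s)$, and
\[
\tr D^2+2\tr KE=(\tr P_0^2-\tr K^2)+\eta^2\tr Q_0^2+2\eta\tr\bigl((P_0-K)Q_0\bigr)+2\eta\tr\bigl(K(Q_0-\eps B)\bigr).
\]
In the last two traces, integrate in $x+y$ with $x-y$ fixed and use \eqref{ibp}. They are at most
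\[
\frac{C\eps}s\int_{-2s}^{2s}\frac{\eps^2}s\,du\le\frac{C\eps^3}s\qquad\text{and}\qquad
\frac{C\eps^2}s\int_{-2s}^{2s}\Bigl|\frac{\sin\pi u}{\pi u}\Bigr|\,du\le\frac{C\eps^2\log s}s.
\]
In each of the first two terms, the integrand is a squared sine times a factor of size $O(\eps^2/s^2)$ whose derivative is $O(\eps^2/s^3)$. By \eqref{ibp}, replacing the squared sine by $\frac12$ costs $O(\eps^2/s)$. What remains is
\begin{align*}
\frac12\iint_{I^2}\Bigl(\frac1{m^2\sin^2\frac{\pi(x-y)}m}-\frac1{\pi^2(x-y)^2}\Bigr)dx\,dy&=\frac1{\pi^2}\log\frac\alpha{\sin\alpha},\\
\frac12\iint_{I^2}\frac{dx\,dy}{m^2\sin^2\bigl(\theta+\frac{\pi(x+y)}m\bigr)}&=\frac1{2\pi^2}\log\frac{\sin^2\theta}{\sin(\theta+\alpha)\sin(\theta-\alpha)}.
\end{align*}
Indeed, the integrands are $\pi^{-2}\partial_x\partial_y$ applied to $\log\frac{\sin(\pi(x-y)/m)}{x-y}$ and to $-\log\sin(\theta+\pi(x+y)/m)$. These are the two terms of $v$.
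\end{proof}

\begin{lemma}\label{var}
Let $\sigma_K^2=\tr(K-K^2)$ on $L^2(A)$ and $S=\max(\sigma_K,1)$. Then $S^2\ge c\kappa\log(2+s)$. If $A=I$, then $\sigma_K^2=\pi^{-2}\log(2+s)+O(1)$.
\end{lemma}
\begin{proof}
Put $\omega(u)=|A\triangle(A+u)|$. Since the sine kernel is a projection on $L^2(\mathbb R)$,
\[
\sigma_K^2=\int_A\int_{A^c}K^2=\int_0^\infty\frac{\sin^2\pi u}{\pi^2u^2}\,\omega(u)\,du.
\]
The function $\omega$ is subadditive and equals $2|A|$ on $[2s,\infty)$. So $\omega(u)\ge2|A|/\lceil2s/u\rceil\ge\kappa u$ for $0<u\le2s$. This gives the first claim for $s\ge1$, and for $s<1$ it follows from $S\ge1$. For $A=I$ we have $\omega(u)=2\min(u,2s)$, which gives the second.
\end{proof}

\subsection{Generating functions}
For an entire function $f(z)=\sum_kf_kz^k$ put $\|f\|=\sum_k|f_k|$, and write $w=z-1$. In this subsection $K$ is any trace class operator with $0\le K\le1$, and $D$ is any trace class operator, not necessarily self-adjoint. Define
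\[
\mu=\tr K,\qquad \sigma_K^2=\tr(K-K^2),\qquad S=\max(\sigma_K,1),\qquad \|f\|_*=\|f\|+S\|wf\|,
\]
\[
F_D(z)=\det\bigl(1+w(K+D)\bigr),\qquad T_D=\frac{F_D-F_0}w.
\]
The notation $O_*(b)$ stands for a function with $\|f\|_*\le Cb$.

The generating function of the number of points of a determinantal process with trace class kernel $K$ is $F_0$. It is that of a sum of independent Bernoulli variables whose parameters are the eigenvalues of $K$; see \cite{HKPV}. For the operators of the previous subsection, the $k$th coefficient of $T_D$ is therefore $\mathbb P(\mathcal N(A)>k)-\mathbb P(\mathcal N_{Sine}(A)>k)$. By \eqref{dist},
\begin{equation}\label{WT}
W_1(A)=\|T_D\|,\qquad d_{TV}(A)=\tfrac12\|wT_D\|.
\end{equation}
For $\mathbb O_{M+1}$ the same formulas hold with $T_D$ replaced by its average over $\eta=\pm1$.

Let $g_0$ be the standard normal density, $g_1(x)=xg_0(x)$ and $g_2(x)=(x^2-1)g_0(x)$. Set
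\[
q(D)=\tfrac12(\tr D)^2-\tfrac12\tr D^2-\tr KD,\qquad R_D=w^2F_0\,\tr\bigl(K^2(1+wK)^{-1}D\bigr).
\]
The function $R_D$ is linear in $D$. It is entire in $z$, because the zeros of $F_0$ cancel the poles.

\begin{lemma}\label{expand}
Suppose $\|D\|_1\le b$, and let constants depend only on $b$.
\begin{enumerate}
\item[\rm(a)] $\|w^jF_0\|_*\le CS^{-j}$ for $j=0,1,2$.
\item[\rm(b)] $\|R_D\|_*\le C\|D\|_1S^{-2}$, and
\[
T_D=F_0\cdot\bigl(\tr D+wq(D)\bigr)+R_D+O_*\bigl(\|D\|_1^2S^{-2}\bigr).
\]
\item[\rm(c)] As $\sigma_K\to\infty$, uniformly in $K$ and for $j=0,1,2$,
\[
\sum_{k\in\mathbb Z}\Bigl|(w^jF_0)_k-\sigma_K^{-j-1}g_j\Bigl(\frac{k-\mu}{\sigma_K}\Bigr)\Bigr|=o(\sigma_K^{-j}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z=e^{h+it}$ with $|h|\le1/S$ and $|t|\le\pi$. We first show that
\begin{equation}\label{strip}
|F_D(z)|\le Ce^{h\mu-ct^2S^2}.
\end{equation}
Put $Y_D=(1+w(K+D))e^{-hK}$, so that $\det Y_D=e^{-h\mu}F_D(z)$. The inequality $x\le e^{x-1}$ gives
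\[
|\det Y_D|^2\le\exp\tr(Y_D^*Y_D-1)\le\exp\bigl(\tr(Y_0^*Y_0-1)+C\bigr),
\]
since $Y_0$ is bounded by a constant and $\|Y_D-Y_0\|_1\le C$. An eigenvalue $\lambda$ of $K$ gives the following eigenvalue of $Y_0^*Y_0$:
\[
e^{-2h\lambda}\bigl[(1-\lambda+\lambda e^h)^2-2\lambda(1-\lambda)e^h(1-\cos t)\bigr]\le1+\lambda(1-\lambda)(Ch^2-ct^2).
\]
Summing over $\lambda$ proves \eqref{strip}.

Next suppose that $f$ is entire and $|f(z)|\le C|w|^je^{h\mu-ct^2S^2}$ for these $z$, where $j\le3$. Use $|w|\le C(|t|+1/S)$ and Cauchy's formula on the circles $h=\pm1/S$. This gives
\begin{equation}\label{coef}
|f_k|\le CS^{-j-1}e^{-|k-\mu|/S},\qquad\text{and so}\qquad\|f\|\le CS^{-j}.
\end{equation}
Part (a) follows.

For (b), let $V_D=T_D-F_0\cdot(\tr D+wq(D))$. The ratio $F_D/F_0=\det(1+w(1+wK)^{-1}D)$ is bounded by $e^{3b}$ on $|w|\le\frac34$. Its Taylor series in $w$ begins with $1+w\tr D+w^2q(D)$. Hence $|V_D|\le C|w|^2|F_0|$ for $|w|\le\frac12$. For the remaining $z$ in our range, $|V_D|\le C(|F_D|+|F_0|)$. By \eqref{strip}, the estimate \eqref{coef} applies to $V_D$ with $j=2$ and to $wV_D$ with $j=3$. Thus $\|V_D\|_*\le CS^{-2}$.

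Apply this, with $2b$ in place of $b$, to $\zeta D$ for $|\zeta|\le2b/\|D\|_1$. The coefficients of $V_{\zeta D}$ are holomorphic in $\zeta$ and dominated by \eqref{coef}, so $\zeta\mapsto V_{\zeta D}$ is holomorphic for the norm $\|\cdot\|_*$. It vanishes at $0$, and its derivative there is
\begin{equation}\label{lin}
F_0\tr\bigl((1+wK)^{-1}D\bigr)-F_0\cdot(\tr D-w\tr KD)=R_D.
\end{equation}
Cauchy's estimates in $\zeta$ now give both claims of (b).

For (c), the central limit theorem gives $e^{-it\mu/\sigma_K}F_0(e^{it/\sigma_K})\to e^{-t^2/2}$. By Fourier inversion and dominated convergence, using \eqref{strip},
\[
\sigma_K^{j+1}(w^jF_0)_k=\frac1{2\pi}\int_{\mathbb R}(it)^je^{-t^2/2-itx}\,dt+o(1)=g_j(x)+o(1),\qquad x=\frac{k-\mu}{\sigma_K},
\]
uniformly in $k$. The tails of the sum in (c) are controlled by \eqref{coef}.
\end{proof}

\subsection{The parity term}\label{parity}
Now $K$ is the sine kernel on $L^2(I)$. By \cite{SP}, its eigenvalues $\lambda_j\in(0,1)$ are simple. Its eigenfunctions $\psi_j$ can be taken real and entire, each is even or odd, and they form an orthonormal basis of $L^2(I)$. Consider the first Fredholm minor
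\begin{equation}\label{minor}
\Phi(z)=\sum_{l\ge0}\frac{w^l}{l!}\int_{I^l}\det\begin{pmatrix}K(s,-s)&K(s,y_j)\\K(y_i,-s)&K(y_i,y_j)\end{pmatrix}_{i,j=1}^ldy
=F_0(z)\sum_j\frac{\lambda_j\psi_j(s)\psi_j(-s)}{1+w\lambda_j}.
\end{equation}
The second equality is Fredholm's formula for the kernel of $K(1+wK)^{-1}$, together with Mercer's theorem. The proof of the next lemma uses two classical computations: the dilation identity for the $\psi_j$ (compare \cite{Fuchs}) and Lenard's evaluation of the density matrix \cite{Lenard}.

\begin{lemma}\label{lenard}
We have
\begin{equation}\label{key}
F_0\tr\bigl((1+wK)^{-1}B\bigr)=2\sin(M\theta)\,\Phi.
\end{equation}
The coefficients of $\Phi$ satisfy $(-1)^k\Phi_k\ge0$. The limit \eqref{Ldef} exists, and
\[
\|\Phi\|=\tfrac12\|w\Phi\|=\Phi(-1)=L(s)\in(0,1].
\]
\end{lemma}
\begin{proof}
Since $\cos\pi(x-y)=(1+x\partial_x+y\partial_y)K(x,y)$ and $K\psi_j=\lambda_j\psi_j$,
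\[
\iint_{I^2}\cos\pi(x-y)\,\psi_j(x)\psi_j(y)\,dx\,dy=\lambda_j\int_I(\psi_j^2+2x\psi_j\psi_j')\,dx=2s\lambda_j\psi_j(s)^2.
\]
By parity, the same integral with $\cos\pi(x+y)$ equals $2s\lambda_j\psi_j(s)\psi_j(-s)$, and with $\sin\pi(x+y)$ it vanishes. Hence $\langle\psi_j,B\psi_j\rangle=2\sin(M\theta)\lambda_j\psi_j(s)\psi_j(-s)$. Taking the trace in the basis $(\psi_j)$ gives \eqref{key}.

For an integer $n>2s$, let $\Phi^{(n)}$ be the series in \eqref{minor} with $K$ replaced by
\[
K_n(x,y)=\frac{\sin\pi(x-y)}{n\sin(\pi(x-y)/n)}.
\]
We have $K_n\to K$ uniformly on $I^2$. By Hadamard's inequality, $\Phi^{(n)}\to\Phi$ locally uniformly in $z$, and hence also in $\|\cdot\|$.

The kernel $K_n$ projects onto $n$ orthonormal exponentials on $J=[-n/2,n/2]$. Up to a constant phase, their normalized Slater determinant is
\[
\Psi(x_1,\dots,x_n)=(n!\,n^n)^{-1/2}\prod_{i<j}2\sin\frac{\pi(x_j-x_i)}n.
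\]
Integrating $\Psi(s,y)\Psi(-s,y)$ over $y_{l+1},\dots,y_{n-1}\in J$ gives $(n-1-l)!/n!$ times the $l$th determinant in the series for $\Phi^{(n)}$. Expanding the product below therefore shows that
\[
\Phi^{(n)}(z)=n\int_{J^{n-1}}\Psi(s,y)\Psi(-s,y)\prod_{j=1}^{n-1}\bigl(1+w\mathbf 1_I(y_j)\bigr)\,dy.
\]
For $y\in J$, the factor $4\sin\frac{\pi(y-s)}n\sin\frac{\pi(y+s)}n$ is negative exactly when $|y|<s$. Put $t=2\pi s/n$, and let $\vartheta_j\in(-\pi,\pi]$ be the eigenangles of a Haar matrix in $\mathbb U_{n-1}$. Weyl's integration formula now gives
\begin{equation}\label{finite}
\Phi^{(n)}(-z)=\frac1n\,\E\Bigl[z^{\#\{j:\,|\vartheta_j|<t\}}\prod_{j=1}^{n-1}|e^{i\vartheta_j}-e^{it}|\,|e^{i\vartheta_j}-e^{-it}|\Bigr].
\end{equation}
This polynomial has nonnegative coefficients. Letting $n\to\infty$ proves the sign statement and the stated equalities.

Finally, $\sum_j\lambda_j\psi_j(s)^2=K(s,s)=1$, and each $F_0/(1+w\lambda_j)$ is a probability generating function. So \eqref{minor} gives $\|\Phi\|\le1$. Some $\psi_j(s)$ is nonzero and the $\lambda_j$ are distinct, so $\Phi$ does not vanish identically.
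\end{proof}

We use the following case of \cite[Theorem 1.11 and (1.8), (1.9)]{CK}. In the notation of that paper, $V=0$, $\alpha_1=\alpha_2=\frac12$ and $\beta_1=-\beta_2=\beta:=\xi/2\pi i$, with $\xi$ real and fixed. Let $\mathcal D_n$ be the $n\times n$ Toeplitz determinant with symbol
\[
|e^{i\vartheta}-e^{it}|\,|e^{i\vartheta}-e^{-it}|\exp\bigl(\xi(\mathbf 1_{|\vartheta|<t}-t/\pi)\bigr),\qquad\vartheta\in(-\pi,\pi].
\]
If $n$ and $nt$ are large enough and $t$ is small enough, all depending on $\xi$, then
\begin{align*}
\log\mathcal D_n={}&\Bigl(\frac{\xi^2}{2\pi^2}+\frac12\Bigr)\log n+\Bigl(\frac{\xi^2}{2\pi^2}-\frac12\Bigr)\log(2\sin t)-\xi\Bigl(\frac12-\frac t\pi\Bigr)\\
&+2\log\bigl(G(\tfrac32+\beta)G(\tfrac32-\beta)\bigr)+O_\xi\Bigl(\frac1{nt}\Bigr).
\end{align*}
By Heine's formula and \eqref{finite}, $\Phi^{(n)}(-e^\xi)=n^{-1}e^{\xi(n-1)t/\pi}\mathcal D_{n-1}$ for $t=2\pi s/n$. Let $n\to\infty$. The case $\xi=0$ gives \eqref{Lasym}. In general, with $\sigma^2=\pi^{-2}\log s$, we obtain
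\begin{equation}\label{laplace}
\log\frac{\Phi(-e^\xi)}{L(s)}=2s\xi+\frac{\sigma^2\xi^2}2+O_\xi(1)\qquad(s\to\infty).
\end{equation}
The next proof needs no uniformity in $\xi$.

\begin{lemma}\label{profile}
As $s\to\infty$,
\[
\sum_{k\in\mathbb Z}\Bigl|\frac{(-1)^k\Phi_k}{L(s)}-\frac1\sigma g_0\Bigl(\frac{k-2s}\sigma\Bigr)\Bigr|\to0.
\]
\end{lemma}
\begin{proof}
For each $s$ choose $n$ so large that $\Phi^{(n)}(-z)/\Phi^{(n)}(-1)$ is within $1/s$ of $\Phi(-z)/L(s)$ in $\|\cdot\|$, and within a factor $2$ of it on $[e^{-1},e]$. By \eqref{finite}, this polynomial is the generating function of the number $X$ of points in an arc for an orthogonal polynomial ensemble on the circle. Such an ensemble is determinantal with a projection kernel, so $X$ is a sum of independent Bernoulli variables \cite{HKPV}. Call their parameters $p_j$. By Lemma \ref{expand}(c), it suffices to show
\begin{equation}\label{moments}
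\E X=2s+o(\sigma),\qquad\operatorname{Var}X=\sigma^2(1+o(1)).
\end{equation}

Put $\ell(p,\xi)=\log(1-p+pe^\xi)-p\xi$, and for complex $|\xi|\le1$ define the holomorphic function
\[
h_s(\xi)=\log\E e^{\xi(X-2s)}-\frac{\sigma^2\xi^2}2=\xi(\E X-2s)+\sum_j\ell(p_j,\xi)-\frac{\sigma^2\xi^2}2.
\]
By \eqref{laplace}, $h_s(\xi)$ stays bounded as $s\to\infty$ for each fixed real $\xi\in[-1,1]$. The function $\ell$ is smooth in $p\in[0,1]$ and vanishes at both ends, so $|\ell(p,\xi)|\le Cp(1-p)$. Two differentiations in $\xi$ show that $\ell(p,\pm1)\ge p(1-p)/2e$. The bound on $h_s(1)+h_s(-1)$ therefore gives $\operatorname{Var}X\le C\sigma^2$. The bound on $h_s(1)$ then gives $|\E X-2s|\le C\sigma^2$. Thus $|h_s|\le C\sigma^2$ on the unit disc.

The function $u_s=\log^+|h_s|/\log\sigma$ is subharmonic. For large $s$ it lies between $0$ and $3$, and it tends to $0$ pointwise on $[-1,1]$. Let $\omega(\xi)$ be the harmonic measure at $\xi$ of the semicircle, in the upper or lower half-disc containing $\xi$. The maximum principle and dominated convergence give $\limsup_su_s(\xi)\le3\omega(\xi)$.

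Since $\omega(\xi)\to0$ as $\xi\to0$, we can fix $r>0$ with $\omega\le\frac1{20}$ on $|\xi|=r$. On $|\xi|\le r/2$, Poisson's formula bounds $u_s$ by three times its mean over that circle. By Fatou's lemma,
\[
\limsup_s\sup_{|\xi|\le r/2}u_s(\xi)\le\frac9{20}.
\]
So $|h_s|\le\sigma^{1/2}$ on $|\xi|\le r/2$ for large $s$. Cauchy's estimates show that $h_s'(0)=\E X-2s$ and $h_s''(0)=\operatorname{Var}X-\sigma^2$ are $O(\sigma^{1/2})$. This proves \eqref{moments}.
\end{proof}

\subsection{Intervals}
Take $A=I$. Then $\mu=2s$, and $S^2\asymp\log(2+s)$ by Lemma \ref{var}. By \eqref{DE}, both $\|E\|_1$ and $\|D\|_1^2$ are $O(|\tau|+\eps^2)$. Lemma \ref{expand}(b) and the linearity of $R$ give
\[
T_D=F_0\cdot\bigl(\tr D+wq(D)\bigr)+\eta\eps R_B+O_*\bigl((|\tau|+\eps^2)S^{-2}\bigr).
\]
Note that $\tr D=\eta\eps\tr B+\tr E$ and $q(D)=-\eta\eps\tr KB+\tilde q$. By \eqref{lin} and \eqref{key}, it follows that
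\[
T_D=2\eta\eps\sin(M\theta)\,\Phi+F_0\cdot(\tr E+w\tilde q)+O_*\bigl((|\tau|+\eps^2)S^{-2}\bigr).
\]
For $s\ge2$ we insert Lemma \ref{traces} and use Lemma \ref{expand}(a). The result is
\begin{equation}\label{master}
T=a_*\frac{\Phi}{L(s)}+2\tau F_0-\frac v2\,wF_0+O_*\Bigl(\frac{|\tau|}S+\frac{\eps^2}{S^2}\Bigr),
\end{equation}
where $T=T_D$ and $a_*=2\eta\eps\sin(M\theta)L(s)$. For $s<2$ this also holds, because $S\asymp1$ and each of $\tr E$, $\tilde q$, $\tau$, $v$ is $O(|\tau|+\eps^2)$. For $\mathbb O_{M+1}$, averaging over $\eta=\pm1$ gives \eqref{master} with $a_*=0$. In every case $|a_*|=a$.

\begin{proof}[Proof of Theorem \ref{T1}]
Here $\tau=0$. By \eqref{master} and Lemma \ref{expand}(a), $T=a_*\Phi/L(s)+O_*(\eps^2/S)$. Lemma \ref{lenard} then gives
\[
\|T\|=a+O(\eps^2/S),\qquad\tfrac12\|wT\|=a+O(\eps^2/S^2).
\]
By \eqref{WT} these are the first two claims. The bound \eqref{rate} follows from $L(s)\le C/\sqrt s$.
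\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Put $x_k=(k-2s)/\sigma$, and recall that $\sigma_K/\sigma\to1$ and $v\asymp\eps^2$. By \eqref{master}, Lemma \ref{expand}(c) and Lemma \ref{profile},
\[
T_k=\frac{g_0(x_k)}\sigma\Bigl[(-1)^ka_*+2\tau-\frac{vx_k}{2\sigma}\Bigr]+e_k,\qquad\sum_k|e_k|=o\Bigl(a+|\tau|+\frac v\sigma\Bigr).
\]
Sum the absolute values over even and odd $k$ separately. Each sum is a Riemann sum of mesh $2/\sigma$, and it differs from the corresponding integral by $o(a+|\tau|+v/\sigma)$. With $Y=2\tau-vZ/2\sigma$, we obtain
\[
\|T\|=\tfrac12\E|a+Y|+\tfrac12\E|a-Y|+o\Bigl(a+|\tau|+\frac v\sigma\Bigr).
\]
The main term equals $\E\max\{a,|Y|\}$. It is at least $c(a+|\tau|+v/\sigma)$, since all norms on the span of $1$ and $Z$ are equivalent. This proves the first formula.

For the second, multiply \eqref{master} by $w$. The error then has norm $O(|\tau|/\sigma^2+\eps^2/\sigma^3)$. Since $(w\Phi)_k=\Phi_{k-1}-\Phi_k$, the same lemmas give
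\[
\tfrac12(wT)_k=\frac{g_0(x_k)}\sigma\Bigl[-(-1)^ka_*+\frac{\tau x_k}\sigma-\frac{v(x_k^2-1)}{4\sigma^2}\Bigr]+e_k',\qquad\sum_k|e_k'|=o\Bigl(a+\frac{|\tau|}\sigma+\frac v{\sigma^2}\Bigr).
\]
We conclude as before, using the span of $Z$ and $Z^2-1$.
\end{proof}

\subsection{Other sets}
\begin{proof}[Proof of Theorem \ref{T3}]
All operators now act on $L^2(A)$. Lemma \ref{var} gives
\begin{equation}\label{kS}
\frac\kappa S\le C\sqrt{\frac{\kappa}{\log(2+s)}}.
\end{equation}

(a) Since $|q(D)|\le C\|D\|_1$, Lemma \ref{expand} gives $T_D=(\tr D)F_0+O_*(\|D\|_1/S)$. Here $\|F_0\|=1$ and $\tr D=\E\mathcal N(A)-|A|$. The first claim follows from \eqref{DE} and \eqref{kS}.

Next, $P_\tau(x,x)=1+\tau/s$, so Proposition \ref{decomp} yields
\[
\tr D=\int_Af(x)\,dx+O\bigl(\eps(\eps+|\tau|)\bigr),\qquad f(x)=\frac{\tau+\eta\eps\sin(2\pi x+M\theta)}s.
\]
The supremum of $|\int_Af|$ is attained at $A=I\cap\{f>0\}$ or at $A=I\cap\{f<0\}$. As $f$ has period $1$, this supremum is
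\[
2\,\E(|\tau|+\eps\cos\Theta)_++O\bigl((\eps+|\tau|)/s\bigr).
\]
Finally $\E(|\tau|+\eps\cos\Theta)_+\ge\max(|\tau|,\eps/\pi)$, so the additive errors give the stated relative error.

(b) Here $\tau=0$ and $D=D_0+\eta Q_0$, where $D_0=P_0-K$ satisfies $\tr D_0=0$ and $\|D_0\|_1\le C\kappa\eps^2$. Apply Lemma \ref{expand}(b), with $\eta=0$ for $\mathbb U_N$, and average over $\eta=\pm1$ for $\mathbb O_{M+1}$. The terms linear in $Q_0$ cancel. What is left is
\[
T=\bigl(-\tr KD_0+O(\kappa^2\eps^2)\bigr)\,wF_0+R_{D_0}+O_*(\kappa^2\eps^2S^{-2}).
\]
Hence $W_1(A)=\|T\|\le C\kappa\eps^2/S$, and \eqref{kS} completes the proof.
\end{proof}

\end{document}
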